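# Random Caterpillars: A Randomized Reduction from Unique Games to 1.058-Approximate Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Steiner tree problem asks for a cheapest tree connecting a set of terminals in a weighted undirected graph. Its approximation ratio was lowered to ln 4 + ε by Byrka, Grandoni, Rothvoß and Sanità, and recently to 1.288. The lower bound has remained at 96/95 ≈ 1.0105 since 2002.

We give a randomized polynomial-time reduction from Unique Games to approximating Steiner tree within **1.058**, even with unit edge costs. Assuming the Unique Games Conjecture, a proof of which was announced in 2026, no polynomial-time algorithm achieves this ratio unless NP = RP. Under the same assumptions we rule out the ratio 1.027 in quasi-bipartite graphs, where the previous bound was 128/127. Assuming only NP ≠ RP, we rule out the ratio 1.021 in general graphs.

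The reduction uses no consistency gadgets. Each variable becomes one long caterpillar, whose legs are attached in random order. A Steiner tree may cut the caterpillars into pieces, and a counting argument bounds what it can gain by doing so.

## 1. INTRODUCTION

An instance of the *Steiner tree* problem is an undirected graph with positive edge costs, in which some nodes are designated as *terminals*. The remaining nodes are *Steiner nodes*. One seeks a cheapest tree containing all the terminals, and we write opt for its cost. An instance is *quasi-bipartite* if no two Steiner nodes are adjacent.

The central question is how well opt can be approximated in polynomial time. The best algorithms assemble a tree from *components*, that is, subtrees whose leaves are terminals. By a theorem of Borchers and Du [6], components of bounded size suffice up to a factor 1 + ε. Robins and Zelikovsky [20] obtained the ratio 1.55 in this way. Byrka, Grandoni, Rothvoß and Sanità [7] reached ln 4 + ε < 1.39 by repeatedly sampling components from a linear program. Li, Zeng, Zhang and Zhang [15] recently obtained 1.288, again by sampling from a linear program.

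Much less has happened on the other side. Bern and Plassmann [4] proved APX-hardness, and Thimm [21] gave an explicit constant. In 2002, Chlebík and Chlebíková [10] showed that the ratio 96/95 is NP-hard to achieve, as is 128/127 in quasi-bipartite graphs. The bound 96/95 is still the one quoted in [15].

The property that helps the algorithms is an obstacle for reductions. One would like to encode a variable with many occurrences as one large component, which a tree either buys or does not. But a large component can be cut into pieces at small relative cost, and the pieces can then take different values. The reductions in [10, 21] prevent this by linking the occurrences through an expander. The terminals needed for these links add to the cost of every solution and dilute the gap.

Our strongest bound starts from Unique Games. An instance is a left-regular bipartite multigraph with sides U and V, together with a bijection π_uv of [L] for each edge uv. A labeling ℓ : U ∪ V → [L] *satisfies* uv if ℓ(u) = π_uv(ℓ(v)).

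**Conjecture 1 (Unique Games Conjecture [12]).** *For every ζ > 0 there is an L for which it is NP-hard to distinguish instances where some labeling satisfies a 1 − ζ fraction of the edges from instances where no labeling satisfies more than a ζ fraction.*

This form is equivalent to the other standard ones [13]. A proof of the conjecture was announced in [18]. We keep it as an explicit hypothesis wherever it is used.

### 1.1 Our Results and Techniques

We say that Steiner tree is *α-hard under randomized reductions* if, for some constant α′ > α, a randomized polynomial-time algorithm maps each SAT formula to an instance and a number B such that:

- if the formula is satisfiable, then opt ≤ B;
- otherwise, opt > α′B with probability at least 3/4.

A polynomial-time α-approximation, even one that is randomized and guaranteed only in expectation, then gives NP ⊆ BPP and hence NP = RP.

Our main result is proved in Section 4.

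**Theorem 2.** *Assuming Conjecture 1, Steiner tree is 1.058-hard under randomized reductions, even with unit edge costs.*

Measured by their excess over 1, the upper bound 1.288 and the lower bound 96/95 differ by a factor of about 27. Theorem 2 reduces this factor to less than 5. The bound passes to every generalization of the problem, including Steiner forest and prize-collecting Steiner tree.

The same construction doubles the previous excess without Unique Games (Section 3).

**Theorem 3.** *Steiner tree is 1.021-hard under randomized reductions, even with unit edge costs.*

A variant applies to quasi-bipartite graphs (Section 5).

**Theorem 4.** *Assuming Conjecture 1, Steiner tree in quasi-bipartite graphs with unit edge costs is 1.027-hard under randomized reductions.*

We start from a covering problem in which each constraint asks that one of its variables be chosen. Each constraint becomes a terminal. Each variable becomes a path of cheap edges, with one expensive leg for each of its occurrences. The legs are attached in uniformly random order. Nothing in the graph forces a tree to treat such a caterpillar consistently.

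The sampling view of [7] suggests why these instances are difficult. If each terminal lies on q caterpillars, weight 1/q on every caterpillar covers each terminal exactly once. Sampling caterpillars independently, however, covers some terminals several times and misses others. In our YES instances, a set of whole caterpillars is nearly as efficient as the fractional solution. In our NO instances, no such set does much better than independent sampling.

The main task is to control trees that use pieces of caterpillars. These trees do beat independent sampling. Our *Shuffle Lemma* shows that, in a NO instance, any fixed economical family of pieces has an exponentially small chance of covering all the terminals. Since each piece needs an extra expensive edge, there are few cheap families, and a union bound applies. The outcome is a closed formula that converts the hardness of the covering problem into a lower bound for Steiner tree (Theorem 9).

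### 1.2 Related Work

The integrality gap of the component relaxation in [7] is at least 8/7. Goemans, Olver, Rothvoß and Zenklusen [11] showed that it is at most ln 4, and at most 73/60 in quasi-bipartite graphs. The bidirected cut relaxation has gap below 2 [8, 19]. An approximation ratio slightly below ln 4 was obtained in [23], concurrently with [15].

Randomized reductions followed by a union bound were used for bounded-degree problems by Trevisan [22], and later in [2, 14]. Those reductions sample a sparse instance from a dense one. Ours keeps every constraint and randomizes only the order of the occurrences. The count is a first-moment calculation of the kind used for random regular graphs [5], combined with the method of types from information theory.

The hardness of the covering problems comes from known techniques. Section 3.1 combines Chan's theorem and his two-prover game [9] with a partition system in the style of Lund and Yannakakis [16]. Section 4 uses the reduction from pairwise independence of Austrin and Mossel [3], in the negation-free form of Austrin and Håstad [1]. Our contribution is the passage from these problems to Steiner tree.

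## 2. THE SHUFFLE LEMMA

A *system* H consists of a set W of variables and a multiset of N nonempty tuples of variables. Each entry of a tuple is an *occurrence* of its variable. A variable may occur several times in one tuple. Let d_w be the number of occurrences of w. We discard variables with d_w = 0. The *average arity* of H is q = (Σ_w d_w)/N.

For S ⊆ W, let

$$\mathrm{load}(S)=\frac1N\sum_{w\in S}d_w,$$

and let miss(S) be the fraction of tuples having no entry in S.

Fix λ, η ∈ (0,1). Suppose each occurrence receives a *mark* in {0,1,2}. The *score* of a tuple with mark vector σ is

$$\Psi(\sigma)=\begin{cases}\lambda^j&\text{if } j\ge1 \text{ marks are 1 and all others are 0},\\ \eta&\text{if one mark is 2 and all others are 0},\\ 0&\text{otherwise.}\end{cases}$$

The score thus rewards a tuple for being covered, and penalizes it for being covered more than once. Mark 2 is reserved for an occurrence that is the only one covering its tuple.

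A *strategy* assigns to each variable w a distribution f_w on {0,1,2}. Every occurrence of w draws its mark from f_w, independently of all other occurrences. Let val(H) be the maximum, over strategies, of the expected score of a uniformly random tuple.

We say that **Cover(q, γ, M) is hard for (λ, η)** if, for every ε > 0, it is NP-hard to distinguish the following cases for systems of average arity q.

- **YES:** some S ⊆ W has load(S) ≤ γ and miss(S) ≤ ε.
- **NO:** val(H) ≤ M + ε.

Call H *ε-thick* if

$$\prod_{w\in W}(d_w+1)^2\le e^{\varepsilon N}.$$

Each factor is at least 4, so thickness implies |W| ≤ εN and e^{−εN} ≤ 1/4.

Thickness can always be assumed. Repeating every tuple D times changes none of q, load, miss and val. Afterwards d_w ≥ D, so d_w + 1 ≤ (D+1)^{d_w/D} by Bernoulli's inequality. The product above is then at most (D+1)^{2qN/D}, which is at most e^{εN} for every sufficiently large constant D.

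A *shuffle* assigns the occurrences of each variable w to the *positions* (w,1), …, (w,d_w) by a uniformly random bijection, independently for different variables. A *pattern* assigns a mark to each position. Together they give a mark to each occurrence. The pattern is *valid* for the shuffle if every tuple has positive score.

The next lemma is the basis of all three theorems.

**Lemma 5 (Shuffle Lemma).** *Let H be ε-thick. Fix a pattern with n₁ marks equal to 1 and n₂ marks equal to 2. Then, over the choice of the shuffle,*

$$\Pr[\text{the pattern is valid}]\le e^{\varepsilon N}\,\mathrm{val}(H)^N\,\lambda^{-n_1}\eta^{-n_2}.$$

*Proof.* Let f_w be the empirical distribution of the marks on the positions of w. Consider the experiment in which the occurrences draw independent marks according to the strategy f. Let A be the event that each variable receives exactly as many marks of each kind as it has in the pattern.

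We first bound Pr[A]. Fix w, and let (k₀,k₁,k₂) be its counts in the pattern. For any count vector k′, the ratio of the probability of k′ to that of k is

$$\prod_{s=0}^{2}\frac{k_s!\;k_s^{\,k'_s-k_s}}{k'_s!}\le 1,$$

since each factor is at most 1 (with 0⁰ = 1). So k is the most likely of at most (d_w+1)² count vectors. By independence and thickness, Pr[A] ≥ e^{−εN}.

Conditioned on A, the marks of each variable are arranged uniformly at random among its occurrences, independently for different variables. This is the distribution produced by the shuffle. Hence the probability in the lemma is Pr[Z | A], where Z is the event that all scores are positive.

Let Ψ_t be the score of tuple t. On Z ∩ A we have Π_t Ψ_t = λ^{n₁}η^{n₂}. Without conditioning, the scores are independent, because different tuples have disjoint sets of occurrences. By the inequality of arithmetic and geometric means,

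$$\lambda^{n_1}\eta^{n_2}\Pr[Z\cap A]\le \prod_t \mathbb E[\Psi_t]\le\Big(\frac1N\sum_t\mathbb E[\Psi_t]\Big)^N\le \mathrm{val}(H)^N.$$

Dividing by Pr[A] proves the claim. ∎

## 3. RANDOM CATERPILLARS

We now describe the reduction and analyze it for arbitrary parameters. Section 3.1 derives Theorem 3. The stronger starting point needed for Theorem 2 is developed in Section 4.

Fix positive rationals a and b. Given a system H, construct the following graph.

1. Create a terminal r, and one terminal for each of the N tuples.
2. Create a Steiner node for each position. Join it to r by an edge of cost b.
3. For each variable w, join (w,1), …, (w,d_w) into a path with edges of cost a. This is the *spine* of w.
4. Draw a shuffle. Join each position, by a *leg* of cost b, to the terminal of the tuple containing its occurrence.

An *interval* is a nonempty set J of consecutive positions on one spine. Its *price* is b + a(|J| − 1). A *family* is a set of pairwise disjoint intervals, and its price is the sum of their prices. Families and their prices do not depend on the shuffle. A family is a *cover* if every tuple has an occurrence in one of its intervals.

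**Lemma 6.** *For every shuffle, opt equals bN plus the minimum price of a cover.*

*Proof.* Given a cover, buy the spine edges inside each interval, one edge from each interval to r, and one leg from each tuple to an interval. This gives a Steiner tree of the claimed cost.

Conversely, consider a Steiner tree with n Steiner nodes. It has N + n edges. Its spine edges divide its Steiner nodes into some number m of intervals. These form a cover, because the terminal of a tuple is adjacent only to the positions of its occurrences. The tree has n − m spine edges and N + m other edges. Its cost is therefore bN + bm + a(n − m), which is bN plus the price of the cover. ∎

**Lemma 7.** *If H is ε-thick and some S has load(S) ≤ γ and miss(S) ≤ ε, then opt ≤ (b + aγ + 2εb)N for every shuffle.*

*Proof.* Take the whole spine of each variable in S. The total price is at most b|W| + aγN ≤ (εb + aγ)N. For each missed tuple, add a one-position interval at one of its occurrences. This adds at most εbN and gives a cover. Apply Lemma 6. ∎

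For the NO case, assume e^{−a} < λ and define

$$\rho=e^{-b}\left(\frac1\eta+\frac{e^{-a}}{\eta^2\,(1-e^{-a}/\lambda)}\right).\tag{1}$$

**Lemma 8.** *If H is ε-thick, has average arity q and satisfies val(H) ≤ M′, then with probability at least 3/4,*

$$\mathrm{opt}>\big(b+\ln(1/M')-q\rho-2\varepsilon\big)N.$$

*Proof.* Associate a pattern with each family. The endpoints of its intervals get mark 2, their other positions get mark 1, and all remaining positions get mark 0. A one-position interval has a single endpoint.

The pattern of a cheapest cover is valid. Indeed, every tuple has a nonzero mark. Suppose that a tuple has a mark 2 and a second nonzero mark. Removing the position with that mark 2 from its interval leaves a cover. It also lowers the price by a, or by b if the interval disappears. This is a contradiction.

Put τ = ln(1/M′) − qρ − 2ε. By Lemma 6, it suffices to bound the probability that some family of price at most τN has a valid pattern.

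Give each interval J the weight

$$\omega(J)=\begin{cases}e^{-b}\,\eta^{-1}&\text{if }|J|=1,\\ e^{-b-a(|J|-1)}\,\eta^{-2}\,\lambda^{-(|J|-2)}&\text{if }|J|\ge2.\end{cases}$$

If a family 𝒥 has price at most τN, the counts n₁ and n₂ of its pattern satisfy

$$\lambda^{-n_1}\eta^{-n_2}=e^{\mathrm{price}(\mathcal J)}\prod_{J\in\mathcal J}\omega(J)\le e^{\tau N}\prod_{J\in\mathcal J}\omega(J).$$

Summing a geometric series shows that the intervals starting at a given position have total weight at most ρ. There are qN positions, so

$$\sum_{\mathcal J}\prod_{J\in\mathcal J}\omega(J)\le\prod_J\big(1+\omega(J)\big)\le e^{q\rho N}.$$

By the Shuffle Lemma and a union bound, the probability in question is at most

$$e^{\varepsilon N}(M')^N e^{\tau N}e^{q\rho N}=e^{-\varepsilon N}\le\tfrac14.\qquad∎$$

**Theorem 9.** *Suppose that Cover(q, γ, M) is hard for (λ, η). Let a and b be positive rationals with e^{−a} < λ, and define ρ by (1). Then Steiner tree with unit edge costs is α-hard under randomized reductions for every*

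$$\alpha<\frac{b+\ln(1/M)-q\rho}{b+a\gamma}.\tag{2}$$

*Proof.* Make the system ε-thick and construct the graph. Apply Lemma 7 in the YES case and Lemma 8, with M′ = M + ε, in the NO case. The ratio of the two bounds tends to the right side of (2) as ε → 0, so it exceeds α for a small constant ε.

To obtain unit costs, scale a and b to integers and subdivide the edges. Subdivision preserves the optimum and increases the size by a constant factor. ∎

### 3.1 A First Lower Bound

Let F be a finite abelian group and C a subgroup of F^k. A *constraint* P consists of variables v₁, …, v_k and shifts h₁, …, h_k ∈ F. For an assignment φ of elements of F to the variables, write φ(P) = (φ(v_i) + h_i)_{i≤k}.

**Theorem 10 (Chan [9]).** *Let k ≥ 3, and let C be a proper subgroup of F^k such that every two coordinates of a uniform element of C are uniform on F². For every ζ > 0, given a multiset of constraints, it is NP-hard to distinguish the following cases.*

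- *Some φ has φ(P) ∈ C for at least a 1 − ζ fraction of the constraints.*
- *For every φ, the vector φ(P) of a random constraint is within total variation distance ζ of uniform on F^k.*

Chan expresses the second case by saying that every nontrivial character has arbitrarily small bias. For fixed F and k the two formulations are equivalent.

**Lemma 11.** *Cover(496, 1, 0.064) is hard for λ = η = 0.1.*

*Proof.* Let F be the field with 31 elements, let k = 32, and let

$$C=\{(x,\;y,\;x+y,\;2x+y,\;\dots,\;30x+y):x,y\in F\}.$$

Apply Theorem 10 with ζ ≤ min{ε, 0.005}.

The system has a variable (P,c) for each constraint P and each c ∈ C. It also has a variable (v,z) for each original variable v and each z ∈ F. For each constraint P, index i ≤ 32 and subset A ⊆ F, create a tuple with entries

$$\{(P,c):c_i-h_i\in A\}\ \cup\ \{(v_i,z):z\notin A\}.$$

Each z ∈ F contributes 31 entries if z ∈ A and one entry otherwise. The average arity is therefore 31 · 16 = 496.

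*YES case.* Put (v, φ(v)) in S for every v. For every P put one variable (P,c) in S, taking c = φ(P) when this is a codeword. For fixed P and i, exactly two members of S can appear in the tuple, and each does so for half of the sets A. Hence load(S) = 1. If φ(P) ∈ C, exactly one of the two appears for every A. Hence miss(S) ≤ ζ.

*NO case.* The entries of a tuple are distinct. So the expected score of a strategy is unchanged if each variable draws a single mark for all its occurrences, and it suffices to consider deterministic strategies. Let S be the set of variables with nonzero mark. A tuple with j entries in S scores at most λ^j if j ≥ 1, and scores 0 if j = 0.

Fix P and i. For z ∈ F, let m_z be the number of (P,c) ∈ S with c_i − h_i = z. Let n_z ∈ {0,1} indicate whether (v_i,z) ∈ S. The average score over A is at most

$$\prod_{z\in F}\frac{\lambda^{m_z}+\lambda^{n_z}}2\;-\;\Pr_A[\text{no entry lies in }S].\tag{3}$$

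Call (P,i) *tight* if m_z = n_z = 1 for one z and all the other counts are zero. Then (3) equals 0.1. In all other cases it is at most 0.055, as follows.

- Suppose some z has m_z, n_z ≥ 1. Its factor is at most 0.1. Since the pair is not tight, either m_z ≥ 2, and this factor is at most 0.055, or another factor is at most 0.55.
- Suppose there is no such z, and let n be the number of z with m_z + n_z ≥ 1. Then (3) is at most 0.55ⁿ − 0.5ⁿ ≤ 0.05 · n · 0.55ⁿ⁻¹ ≤ 0.055.

It remains to count tight pairs. Let φ(v) = z if z is the only value with (v,z) ∈ S, and define φ arbitrarily elsewhere. If (P,i) is tight, then S contains a unique variable (P,c), and φ(P) agrees with c in coordinate i. So the number of tight indices of P is at most the largest number of agreements between φ(P) and a codeword.

For m ≥ 7, a uniform word agrees with some codeword in at least m places with probability at most

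$$31^2\binom{32}{m}31^{-m}\le\frac{961}{m!}.$$

Its expected largest agreement is therefore at most 6 + 961 Σ_{m≥7} 1/m! < 6.22. The fraction of tight pairs is at most 6.22/32 + ζ < 0.2. We conclude that val(H) ≤ 0.8 · 0.055 + 0.2 · 0.1 = 0.064. ∎

*Proof of Theorem 3.* Apply Theorem 9 to Lemma 11 with a = 2.33 and b = 16. Then e^{−a} = 0.097295… < λ, 496ρ < 0.021 and ln(1/0.064) > 2.748. The right side of (2) exceeds 18.727/18.33 > 1.021. ∎

## 4. A REFINED LOWER BOUND

Formula (2) improves when q and M decrease. Under Conjecture 1 we obtain the best possible M for systems of any fixed arity q ≥ 3, namely the value of a strategy that treats all variables alike. In exchange, the load in the YES case rises from 1 to q/(q−1).

We first compute this value. Let ξ = (1−λ)^{1/(q−1)} and

$$M_q=\max\left\{\eta\Big(1-\frac1q\Big)^{q-1},\ \ \lambda\Big(\frac{\lambda}{1-\xi^q}\Big)^{q-1}\right\}.\tag{4}$$

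**Lemma 12.** *If q marks are drawn independently from a common distribution, the expected score is at most M_q.*

*Proof.* For the distribution (p₀,p₁,p₂), the expected score is

$$q\eta\,p_2\,p_0^{q-1}+(p_0+\lambda p_1)^q-p_0^q.$$

For fixed p₀ this is convex in (p₁,p₂), so we may assume p₁ = 0 or p₂ = 0.

If p₁ = 0, the maximum is attained at p₂ = 1/q and equals the first term of (4).

If p₂ = 0, the expression is y^q − p₀^q with y = λ + (1−λ)p₀. Its derivative in p₀ is positive exactly when p₀/y < ξ, and p₀/y increases from 0 to 1. So the maximum is attained at p₀ = ξy. There y = λ/(1−ξ^q), and the value y^q(1−ξ^q) is the second term of (4). ∎

Set p = 1/(q−1). Let μ₀ be the distribution on {0,1}^q that gives probability p² to the all-ones vector and p − p² to each unit vector. These probabilities sum to 1 because qp = 1 + p. Each coordinate is 1 with probability p, and each pair of coordinates is (1,1) with probability p². Thus μ₀ is pairwise independent and never produces the zero vector.

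We equip {0,1}^L with the p-biased product measure. For a function g on this space, with coefficients ĝ(T) in the p-biased Fourier basis, let

$$\mathrm{Inf}_j^{\le d}(g)=\sum_{T\ni j,\ |T|\le d}\hat g(T)^2.$$

This quantity is convex in g. If g takes values in [0,1], each of these influences is at most 1 and their sum over j is at most d.

**Theorem 13 (Mossel [17]; see also [3]).** *Let μ be a pairwise independent distribution on {0,1}^q with full support and marginals p. For every δ > 0 there are d and κ > 0, independent of L, with the following property. Let x¹, …, x^q be the rows of a q × L matrix whose columns are independent samples from μ. If g₁, …, g_q : {0,1}^L → [0,1] satisfy Inf_j^{≤d}(g_i) < κ for all i and j, then*

$$\Big|\,\mathbb E\prod_i g_i(x^i)-\prod_i\mathbb E\,g_i\,\Big|\le\delta.$$

The next reduction is that of [1, 3]. We include its analysis because we need three marks and a bound on the load.

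**Lemma 14.** *Assume Conjecture 1. For every integer q ≥ 3 and all λ, η ∈ (0,1), Cover(q, q/(q−1), M_q) is hard for (λ, η).*

*Proof.* Fix a rational ε ∈ (0,1). Let μ sample from μ₀ with probability 1 − ε/2, and from the p-biased product measure otherwise. Then μ is pairwise independent, with full support and marginals p. Take d and κ from Theorem 13 with δ = ε/(2·3^q). Start from a Unique Games instance with

$$\zeta<\min\Big\{\frac{\varepsilon}{2q},\ \frac{\varepsilon\kappa^2}{24d}\Big\}.$$

The set of variables is W = V × {0,1}^L. A random tuple is generated as follows.

1. Choose u ∈ U uniformly. Choose q edges uv₁, …, uv_q at u, uniformly and independently.
2. Choose rows x¹, …, x^q as in Theorem 13.
3. Output the tuple whose i-th entry is (v_i, x^i ∘ π_{uv_i}), where (x ∘ π)_j = x_{π(j)}.

The graph is left-regular, q and L are constants, and μ is rational. Hence this distribution is uniform on a multiset of polynomial size. That multiset is our system.

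*YES case.* Let ℓ satisfy a 1 − ζ fraction of the edges, and put S = {(v,y) : y_{ℓ(v)} = 1}. Each entry lies in S with probability p, so load(S) = q/(q−1). With probability at least 1 − qζ, all q chosen edges are satisfied. The membership vector of the tuple is then column ℓ(u) of the matrix, which is zero with probability at most ε/2. Hence miss(S) ≤ ε.

*NO case.* Fix a strategy. Let f_{v,s}(y) be the probability that an occurrence of (v,y) receives mark s. Averaging over a random edge uv at u, define

$$g_{u,s}(x)=\mathbb E_{uv}\,f_{v,s}(x\circ\pi_{uv}).$$

Since the q edges are independent, the expected score given u is

$$\sum_{\sigma\in\{0,1,2\}^q}\Psi(\sigma)\;\mathbb E\prod_{i=1}^q g_{u,\sigma_i}(x^i).\tag{5}$$

Call u *influential* if Inf_j^{≤d}(g_{u,s}) ≥ κ for some s and j. The three means 𝔼 g_{u,s} form a probability distribution. So if u is not influential, Theorem 13 and Lemma 12 bound (5) by M_q + 3^q δ = M_q + ε/2. As Ψ ≤ 1, it suffices to show that at most an ε/2 fraction of U is influential.

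Suppose otherwise. Label each influential u with a coordinate j as in the definition, and let s be the corresponding mark. By convexity,

$$\mathbb E_{uv}\,\mathrm{Inf}^{\le d}_{\pi_{uv}^{-1}(j)}(f_{v,s})\ge\kappa.$$

Hence this influence is at least κ/2 for at least a κ/2 fraction of the edges at u.

For each v, list the coordinates whose degree-d influence is at least κ/2 in one of f_{v,0}, f_{v,1}, f_{v,2}. The list has at most 6d/κ members. Label v with a random member, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least

$$\frac\varepsilon2\cdot\frac\kappa2\cdot\frac{\kappa}{6d}>\zeta,$$

a contradiction. Therefore val(H) ≤ M_q + ε. ∎

*Proof of Theorem 2.* Apply Lemma 14 and Theorem 9 with

$$q=37,\qquad\lambda=0.26,\qquad\eta=0.3,\qquad a=1.4,\qquad b=10.5.$$

Up to scaling, the spine edges cost 2 and all other edges cost 15.

Here ξ = 0.9916708…, and the two terms of (4) are 0.111879… and 0.111857…. Hence M₃₇ < 0.11188 and ln(1/M₃₇) > 2.1903. Next, e^{−a} = 0.2465969… < λ, and

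$$37\rho=37\,e^{-10.5}\,(3.3333\ldots+53.151\ldots)<0.0576.$$

The right side of (2) therefore exceeds

$$\frac{10.5+2.1903-0.0576}{10.5+1.4\cdot 37/36}>\frac{12.6327}{11.9389}>1.058.\qquad∎$$

## 5. QUASI-BIPARTITE GRAPHS

A quasi-bipartite graph cannot contain spines. We replace them by stars and apply the Shuffle Lemma again.

*Proof of Theorem 4.* Apply Lemma 14 with q = 11 and λ = η = 0.7. Then γ = 1.1, ξ = 0.886568… and M₁₁ = 0.43545…. Choose ε = 10⁻⁵, so that M₁₁ + ε < 0.4355. Repeat the tuples so that the system is ε-thick and every d_w is divisible by 20.

Divide the positions of each variable into fixed *blocks* of size 20, and draw a shuffle. The graph has a terminal r, a terminal for each tuple, and a Steiner node for each of the 11N/20 blocks. A block is adjacent to r and to every tuple having an occurrence in it. All edges have unit cost.

The blocks used by any Steiner tree cover all the tuples, and every covering set of blocks yields a Steiner tree. A tree with m blocks has N + m edges. Thus opt equals N plus the minimum number of blocks in a covering set.

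In the YES case, take all blocks of the variables in S, and one more block for each missed tuple. This gives

$$\mathrm{opt}\le(1+1.1/20+\varepsilon)N=(1.055+\varepsilon)N.$$

In the NO case, fix a set of m blocks. Give mark 1 to their positions and mark 0 to all others. This pattern is valid exactly when the blocks cover all the tuples. By the Shuffle Lemma, this happens with probability at most e^{εN} · 0.4355^N · 0.7^{−20m}.

Put τ = 0.0836 and θ = 8.85. For m ≤ τN we have 1 ≤ e^{θ(τN−m)}. So the probability that some set of at most τN blocks is covering is at most

$$e^{\varepsilon N}\,0.4355^N\,e^{\theta\tau N}\,\big(1+e^{-\theta}\,0.7^{-20}\big)^{11N/20}.$$

Since e^{−θ} · 0.7^{−20} < 0.1797, the logarithm of this bound is at most

$$(\varepsilon-0.8312+0.7399+0.0909)N\le-\varepsilon N.$$

Hence opt > 1.0836N with probability at least 3/4. Finally, 1.0836/(1.055 + ε) > 1.027. ∎

Two questions remain open. First, the approximation threshold is still undetermined. Assuming Conjecture 1 and NP ≠ RP, it lies between 1.058 and the ratio 1.288 of [15]. Second, our reductions are randomized. The shuffle is their only random step, so a deterministic choice of orders with the property in Lemma 8 would give Theorems 2 and 3 under deterministic reductions.
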